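# Single Snapshot DOA Estimation with Imperfect Arrays: The Quarter-Wavelength Limit and the Exact Exponential Tolerance to Position Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array of $M$ sensors, spaced less than half a wavelength apart, identifies $M/2$ on-grid sources from one noiseless snapshot by $l_0$-minimization or by minimizing a fraction function. This paper determines how far that guarantee extends when the array is not exactly uniform. First, it holds for every linear array whose adjacent spacings are at most a quarter of a wavelength, on every grid and with complex amplitudes. No larger constant works for all $M$. Second, for a nominal spacing of $d$ wavelengths with $1/4<d<1/2$, it survives all position errors of size at most $e^{-\rho M}$ when $\rho>\log\tan\pi d$ and $M$ is large. Finally, this exponent is optimal even for random errors. If $0<\rho<\log\tan\pi d$, independent Gaussian errors of standard deviation $e^{-\rho M}$ make some $M$ steering vectors linearly dependent with probability tending to one. For even $M$, the recovery guarantee then fails.

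## 1. Introduction

Sparse methods for estimating the direction of arrival (DOA) from one snapshot $y$ choose a grid of directions, form the matrix $A$ of steering vectors, and solve

$$\min\ \|x\|_0\quad\text{s.t.}\quad Ax=y. \tag{1}$$

Wang, Che, Zhou, Hou, and Li [1] proposed the alternative model

$$\min\ \sum_k g_p(x_k)\quad\text{s.t.}\quad Ax=y,\qquad g_p(x)=\frac{|x|}{\sqrt{|x|^2+p}}. \tag{2}$$

Their Theorem 1 and Corollary 1 state that, on a uniform linear array with $M$ sensors, both models recover $K\le M/2$ on-grid sources, the second for small $p$. The bound on $K$ does not deteriorate as the grid is refined, which is its advantage over guarantees based on coherence or restricted isometry.

The proof uses the Vandermonde determinant, so it needs exactly equal spacings. We ask how much of this hypothesis can be removed.

### 1.1. The Limitations of Existing Results

Uniqueness is governed by the linear independence of steering vectors [2]. Manikas and Proukakis [3] give sufficient conditions for dependence. Matter et al. [4] enumerate dependent sets using Schur polynomials, and Pesavento [5] derives rank conditions. The last two works treat thinned uniform arrays, whose sensors still lie exactly on a lattice.

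For arbitrary positions $s_1<\dots<s_M$, the classical tool is Pólya's bound [6]. It says that a nonzero sum $\sum c_me^{s_mw}$ has at most

$$M-1+\frac{b\,(s_M-s_1)}{\pi} \tag{3}$$

zeros in the strip $|\operatorname{Im}w|\le b$. This gives independence only if the *whole array* is shorter than half a wavelength.

Up to Vandermonde factors, the steering determinant is the Harish-Chandra–Itzykson–Zuber integral. Novak's analysis of that integral for small complex parameters [7] applies to apertures that are a sufficiently small multiple of $M$, but it gives no sharp constant.

Perturbation theorems of Kadec type [8] keep the frequencies equally spaced. Singular value estimates give no tolerance that is uniform over grids, because the smallest singular value tends to zero as directions merge.

### 1.2. The Main Contribution of This Paper

Lengths are measured in wavelengths. We call an array *unambiguous* if the steering vectors of any $M$ distinct directions are independent. The results are as follows.

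1. An array is unambiguous if the amounts by which its spacings exceed $1/4$ sum to less than $1/4$ (Theorem 1). There is no other condition on the aperture or the positions.
2. For a uniform array with spacing $1/4<d<1/2$, the smallest position error that creates an ambiguity is $(\cot\pi d+o(1))^M$. On this exponential scale, Gaussian errors have the same threshold as adversarial errors (Theorems 2 and 3). In particular, the spacing limit $1/4$ is optimal.

Section 2 describes the model and proves the first result. Section 3 proves the two matching bounds on position errors and draws their consequences.

### 1.3. Symbols

We write $x_+=\max(x,0)$, and $\langle x\rangle$ for the distance from $x$ to $2\pi\mathbb Z$. For complex numbers, $\omega\cdot z=\operatorname{Re}(\bar\omega z)$. The notation $\tilde O(\cdot)$ hides powers of $\log M$. A quantity is *negligible* if it is $O(M^{-N})$ for every fixed $N$.

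## 2. The Model and the Quarter-Wavelength Theorem

### 2.1. Data Model

Sensors at $s_1<\dots<s_M$, with spacings $d_m=s_{m+1}-s_m$, have the steering vectors

$$a(\theta)=\left(e^{-2\pi i s_m\sin\theta}\right)_{m=1}^M,\qquad |\theta|\le\pi/2 .$$

The columns of $A$ are the steering vectors of a finite grid. The snapshot is $y=Ax^*$, where the complex vector $x^*$ has $K\ge1$ nonzero entries. Restricting the field of view to $|\theta|\le\theta_0$ is equivalent to multiplying all positions by $\sin\theta_0$.

The following lemma is the recovery statement of [1] in the generality we need.

**Lemma 1.** *If the array is unambiguous and $K\le M/2$, then $x^*$ is the unique solution of (1), and of (2) for all sufficiently small $p>0$.*

*Proof.* Every nonzero $v\in\operatorname{Ker}A$ has at least $M+1$ nonzero entries. By compactness, there is $c\in(0,1]$ such that each such $v$ has $M+1$ entries of modulus at least $c\|v\|_\infty$. At least $K+1$ of them lie outside the support of $x^*$. This settles (1).

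Let $\mu$ be half the least nonzero modulus in $x^*$. If $\|v\|_\infty\ge\mu$, the objective of (2) at $x^*+v$ is at least $(K+1)g_p(c\mu)$, which exceeds $K$ for small $p$. If $\|v\|_\infty<\mu$, concavity of $g_p$ on $[0,\infty)$ shows that the objective increases by at least

$$\|v\|_\infty\left(g_p(c\mu)/\mu-Kg_p'(\mu)\right).$$

The bracket tends to $1/\mu$ as $p\to0$. ∎

### 2.2. Recovery on Arbitrary Linear Arrays

As in Pólya's proof of (3), we combine the argument principle with Descartes' rule of signs. Sector versions of that rule appear in Schoenberg [9], and the use of the variation of the argument follows Voorhoeve [10]. Our gain comes from estimating the two sides of the strip jointly, one spacing at a time.

**Lemma 2.** *Let $F(x)=\sum_m c_me^{s_mx}$ have nonzero complex coefficients and no real zero. The net change $\Delta$ of $\arg F$ along $\mathbb R$ satisfies*

$$|\Delta|\le\sum_{m<M}\langle\arg(c_{m+1}/c_m)\rangle .$$

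*Proof.* Let $N(\varphi)$ count the real zeros of $\operatorname{Im}(e^{-i\varphi}F)$. This function vanishes whenever $\arg F\in\varphi+\pi\mathbb Z$, so $|\Delta|\le\int_0^\pi N(\varphi)\,d\varphi$.

For almost every $\varphi$, Descartes' rule for real exponents bounds $N(\varphi)$ by the number of sign changes in the sequence $\operatorname{Im}(e^{-i\varphi}c_m)$. Terms $m$ and $m+1$ have opposite signs on a subset of $[0,\pi)$ of measure $\langle\arg(c_{m+1}/c_m)\rangle$. Integrating gives the claim. ∎

**Theorem 1.** *For $b>0$, a nonzero sum $f(w)=\sum_m c_me^{s_mw}$ has at most*

$$M-1+\sum_{m<M}\left(\frac{2bd_m}{\pi}-1\right)_+ \tag{4}$$

*zeros, counted with multiplicity, in $|\operatorname{Im}w|\le b$. Consequently, the array is unambiguous whenever*

$$\sum_{m<M}\left(d_m-\tfrac14\right)_+<\tfrac14 . \tag{5}$$

*Proof.* We may assume that all $c_m\ne0$ and that the boundary lines contain no zero. Indeed, by Rouché's theorem, a small change of the coefficients keeps any finite collection of zeros inside a slightly wider strip, and (4) is continuous in $b$.

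Let $Z$ be the number of zeros, and let $\Delta_\pm$ be the net change of $\arg f$ from left to right along $\operatorname{Im}w=\pm b$. The last term of $f$ dominates on the far right, and the first dominates on the far left. The argument principle on long rectangles therefore gives

$$2\pi Z=2b(s_M-s_1)+\Delta_--\Delta_+ .$$

With $\gamma_m=\arg(c_{m+1}/c_m)$, Lemma 2 yields

$$2\pi Z\le\sum_{m<M}\big(2bd_m+\langle\gamma_m+bd_m\rangle+\langle\gamma_m-bd_m\rangle\big).$$

The pairwise distances of three points on a circle of length $2\pi$ sum to at most $2\pi$. Applying this to $0$ and $\gamma_m\pm bd_m$, we see that the $m$th summand is at most

$$2\pi+2bd_m-\langle2bd_m\rangle .$$

Since $x-\langle x\rangle\le2(x-\pi)_+$ for $x\ge0$, (4) follows.

If $M$ steering vectors are dependent, some nonzero row vector $(c_m)$ annihilates them. Then $f$ has the $M$ zeros $-2\pi i\sin\theta_l$. Under (5), this contradicts (4) with $b=2\pi$. ∎

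**Remark.** For each even $M$, the right side of (5) is optimal. Place the sensors at $0,d,\dots,(M-2)d,Md$, with $d$ slightly above $1/4$. The steering determinant is a Vandermonde determinant times $z_1+\dots+z_M$, where $z_l=e^{-2\pi id\sin\theta_l}$. The $z_l$ range over more than half of the unit circle, so they can be chosen as $M/2$ antipodal pairs. The left side of (5) tends to $1/4$ as $d\downarrow1/4$.

## 3. The Exact Tolerance to Position Errors

By Theorem 1, a uniform array with $d<1/4$ tolerates all errors below $\frac12\min(d,\frac14-d)$, for every $M$. From now on, fix $1/4<d<1/2$ and set

$$\epsilon=\pi-2\pi d\in(0,\pi/2),\qquad \rho^*=\log\tan\pi d=\log\cot(\epsilon/2)>0 .$$

Place the sensors at $d(j+\delta_j)$ for $0\le j\le M-1$. The array is ambiguous exactly when some nonzero sum

$$h(s)=\sum_{l=1}^M b_le^{it_ls},\qquad |t_l|\le\pi-\epsilon,\quad t_l\text{ distinct}, \tag{6}$$

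vanishes at every $j+\delta_j$. We write $z_l=e^{it_l}$.

### 3.1. Errors below the Threshold

Let $Q(z)=\prod_l(z-z_l)=\sum_kq_kz^k$ and $Q^*(x)=\max_{|z|=e^x}|Q(z)|$. We need a contour around the frequencies on which $|Q|$ is not too small compared with $Q^*$.

**Lemma 3.** *For every $\kappa>\cot(\epsilon/2)$ there is a constant $C$, independent of $M$ and of the $t_l$, with the following property. Some Jordan curve $\Gamma\subset\{|w|\le C\}$ of length at most $C$ encloses all the points $it_l$, encloses no other zero of $Q(e^w)$, and satisfies*

$$|Q(e^w)|\ge\kappa^{-M}Q^*(\operatorname{Re}w),\qquad w\in\Gamma. \tag{7}$$

*Proof.* Choose $\epsilon'\in(0,\epsilon)$ with $\cot(\epsilon'/2)<\kappa$, and $X$ with $\tanh(X/2)\ge1/\kappa$. Comparing each factor of $Q$ with its maximum shows that (7) holds on the lines $\operatorname{Re}w=\pm X$.

For $|\omega|=1$ we have $|e^x\omega-z_l|^2=2e^x(\cosh x-\omega\cdot z_l)$. For a small $\tau>0$, define

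$$G(x,\xi)=\frac1M\sum_l\log(\cosh x+\tau-\xi\cdot z_l),\qquad |x|\le X,\ |\xi|\le1 .$$

This function is concave in $\xi$, and $|\partial_xG|\le\sinh X/\tau$.

Divide $[-X,X]$ into a fixed number of intervals of length at most $\tau^2/\sinh X$. Choose a maximizer of $G(x,\cdot)$ at each division point, and interpolate linearly to obtain $\xi(x)$. At any $x$, both neighbouring maximizers are within $2\tau$ of optimal. By concavity,

$$G(x,\xi(x))\ge\max_\xi G(x,\xi)-2\tau .$$

Let $\Pi=-1/\cos\epsilon'$. Let $\omega(x)=e^{i\gamma(x)}$ be the first point where the segment from $\Pi$ to $\xi(x)$ meets the unit circle. Then $|\gamma(x)-\pi|\le\epsilon'$. The function $\gamma$ is continuous and is monotone on each interval of the division, so its graph has bounded length.

Moreover, $\omega=(1-r)\Pi+r\xi$ with

$$1\ge r\ge\frac{|\Pi|-1}{|\Pi|+1}=\tan^2(\epsilon'/2).$$

Since $\Pi\cdot z_l\le\cos\epsilon/\cos\epsilon'<1$, it follows that

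$$\cosh x+\tau-\omega\cdot z_l\ge\tan^2(\epsilon'/2)\,(\cosh x+\tau-\xi\cdot z_l).$$

Also, $\cosh x-\omega\cdot z_l\ge c_0:=1-\cos(\epsilon-\epsilon')$. Removing $\tau$ from the left side therefore changes its logarithm by at most $\tau/c_0$. Hence

$$\frac1M\log\frac{|Q(e^x\omega(x))|}{Q^*(x)}\ge\log\tan\frac{\epsilon'}2-\tau-\frac{\tau}{2c_0}\ge-\log\kappa$$

for small $\tau$. Take $\Gamma$ to be the boundary of

$$\{x+it:\ |x|<X,\ \gamma(x)-2\pi<t<\gamma(x)\}.\qquad∎$$

**Theorem 2.** *If $\rho>\rho^*$ and $M$ is sufficiently large, every array with $\max_j|\delta_j|\le e^{-\rho M}$ is unambiguous.*

*Proof.* Let $h\neq0$ be as in (6), and apply Lemma 3 with $e^{\rho^*}<\kappa<e^\rho$. The sequence

$$W_k=\min_{|x|\le C}Q^*(x)e^{-kx}$$

is positive and log-concave. Cauchy's estimate gives $|q_k|\le W_k$.

Choose $n\in\{0,\dots,M-1\}$ maximizing $W_n|h(n)|$. By the Vandermonde determinant, $h(n)\ne0$. The function

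$$\Phi(z)=\sum_l\frac{b_lz_l^n\,z}{z-z_l}$$

equals $\sum_{k\ge0}h(n+k)z^{-k}$ near infinity and $-\sum_{k\ge1}h(n-k)z^k$ near zero. Thus $Q\Phi$ is a polynomial without constant term. For $1\le r\le M$, its coefficient of $z^r$ is

$$\sum_{k\ge r}q_kh(n+k-r)=-\sum_{k<r}q_kh(n+k-r).$$

Use the left expression if $r>n$ and the right one if $r\le n$. In both cases $0\le n+k-r\le M-1$, and the indices $r$ and $n+k-r$ lie between $k$ and $n$. The choice of $n$ and log-concavity give

$$|q_kh(n+k-r)|\le\frac{W_kW_n}{W_{n+k-r}}|h(n)|\le W_r|h(n)| .$$

Therefore $|(Q\Phi)(e^w)|\le M^2|h(n)|\,Q^*(\operatorname{Re}w)$ on $\Gamma$. By (7), $|\Phi(e^w)|\le M^2\kappa^M|h(n)|$ there.

The residue of $\Phi(e^w)$ at $it_l$ is $b_lz_l^n$, so

$$|h(n+\delta_n)-h(n)|=\left|\frac1{2\pi i}\oint_\Gamma\Phi(e^w)(e^{\delta_nw}-1)\,dw\right|\le C'M^2\kappa^Me^{-\rho M}|h(n)| .$$

For large $M$ this is less than $|h(n)|$. Hence $h(n+\delta_n)\ne0$. ∎

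### 3.2. Random Errors above the Threshold

We now allow repeated frequencies. A frequency $t$ of multiplicity $r$ contributes the functions $s^ke^{its}$ with $0\le k<r$. Put $P(x)=\prod_l(x+z_l)$, and let $P_{\le n}$ be the sum of its terms of degree at most $n$.

**Lemma 4.** *For $0\le n\le M-1$, the span of these $M$ functions contains a function $\ell_n$ that equals $1$ at $n$ and vanishes at the other points of $\{0,\dots,M-1\}$. For every $r>0$ and $-1<s<M$,*

$$\ell_n(s)=\frac{\sin\pi(s-n)}\pi\left[\frac{r^{s-n}}{s-n}+\int_0^\infty x^{s-n-1}\left(\frac{P_{\le n}(x)}{P(x)}-\mathbf 1_{x<r}\right)dx\right]. \tag{8}$$

*Proof.* The integral is analytic for $-1<\operatorname{Re}s<M$, so the right side has the stated values at the integers. For $0<s-n<1$, the bracket equals $\int_0^\infty x^{s-n-1}P_{\le n}/P\,dx$. Expand $P_{\le n}/P$ in partial fractions, and use

$$\int_0^\infty\frac{x^{a-1}}{x+z}\,dx=\frac{\pi z^{a-1}}{\sin\pi a}\qquad(0<a<1,\ |\arg z|<\pi)$$

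together with its derivatives in $z$. This shows that (8) agrees on that interval with an element of the span. Analytic continuation completes the proof. ∎

**Theorem 3.** *Let $0<\rho<\rho^*$ and $\delta_j=e^{-\rho M}\zeta_j$, where the $\zeta_j$ are independent standard Gaussian variables. With probability tending to one as $M\to\infty$, there are $M$ distinct directions, symmetric about $\theta=0$, whose steering vectors are linearly dependent.*

*Proof.* We work on the event $\max_j|\zeta_j|\le\log M$, whose probability tends to one. The idea is that a suitable normalized steering matrix is the identity plus an almost rank-one term, whose trace has a random sign.

*Step 1: reduction to a sign.* Consider the symmetric lists of frequencies $\pm t_1,\dots,\pm t_{\lfloor M/2\rfloor}$, with an additional $0$ if $M$ is odd, where

$$0\le t_1\le\dots\le t_{\lfloor M/2\rfloor}\le\pi-\epsilon .$$

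By (8), the determinant

$$D=\det\big(\ell_n(j+\delta_j)\big)_{j,n}$$

is real and continuous on this simplex.

When all frequencies are zero, the $\ell_n$ are the Lagrange polynomials. Then $D$ is a ratio of positive Vandermonde determinants. So if $D<0$ somewhere, $D$ vanishes at an interior point of the simplex. There the frequencies are distinct, and a nonzero real sum (6) vanishes at every sensor. It is therefore enough to find a list with $D<0$.

*Step 2: a family of lists.* Fix an integer $\nu\ge0$, and let $M=2m+\nu$. For $0<c<\cos\epsilon$, take the frequencies $\pm\arccos(-c)$ with multiplicity $m$ each, and $0$ with multiplicity $\nu$. Thus

$$P(x)=(x^2-2cx+1)^m(x+1)^\nu .$$

Constants below may depend on $\nu$ and are uniform for $c$ in compact subsets of $(0,1)$. Write $\hat s=s-(M-1)/2$, and define

$$\begin{aligned}
U(\xi)&=(2\cosh\xi-2c)^m\left(2\cosh\tfrac\xi2\right)^\nu,\\
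V(\eta)&=(2\cosh\eta+2c)^m\left(-2\sinh\tfrac\eta2\right)^\nu,\\
V_+(x)&=(2\cosh x+2c)^m\left(2\cosh\tfrac x2\right)^\nu .
\end{aligned}$$

Note that $|V(\eta)|\le V_+(\operatorname{Re}\eta)$.

In this proof, let $W_n=\min_xV_+(x)e^{-\hat nx}$, and let $\eta_n$ be the minimizer. For $x\ge0$ we have $(\log V_+)'(x)\ge\frac M2\tanh\frac x2$. Therefore

$$\tanh\frac{|\eta_n|}2\le\frac{2|\hat n|}M,\qquad \eta_n=O(\log M),\qquad \frac{W_j}{W_n}e^{(j-n)\eta_n}\le1. \tag{9}$$

Cauchy's formula gives

$$P_{\le n}(x)-P(x)\mathbf 1_{x<r}=\frac1{2\pi i}\oint_{|w|=r}\frac{P(w)}{w^{n+1}}\frac{x^{n+1}}{x-w}\,dw .$$

Insert this into (8) with $r=e^{\eta_n}$, $x=e^\xi$, $w=-e^\eta$, and $\eta=\eta_n+i\phi$. We obtain

$$\ell_n(s)=\frac{\sin\pi(s-n)}{\pi(s-n)}e^{(s-n)\eta_n}+\frac{\sin\pi s}\pi\,G_n(s), \tag{10}$$

where

$$G_n(s)=\frac1{4\pi}\int_{\mathbb R}\int_{-\pi}^\pi\frac{e^{\hat s\xi}}{U(\xi)}\,\frac{V(\eta)e^{-\hat n\eta}}{\cosh\frac{\xi-\eta}2}\,d\phi\,d\xi .$$

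Since $|\cosh\frac{x-i\phi}2|^2=\sinh^2\frac x2+\cos^2\frac\phi2$, the singularity of the kernel is integrable. As $\delta_j\eta_n\to0$ uniformly,

$$\iint\frac{e^{\delta_j\xi}}{|\cosh\frac{\xi-\eta}2|}\,d\phi\,d\xi=O(1). \tag{11}$$

The matrix $B_{jn}=W_j\ell_n(j+\delta_j)/W_n$ has determinant $D$. By (9), the first term of (10) contributes to $B$ the identity plus negligible entries. It remains to estimate

$$T_{jn}=\frac{W_j}{W_n}G_n(j+\delta_j).$$

*Step 3: a bound for all entries.* Put

$$u_j=\frac{\hat j}{\sqrt M},\qquad R=\left(\frac{1+c}{1-c}\right)^m .$$

Let $\xi_j$ maximize $e^{\hat j\xi}/U(\xi)$. We use (11), the bound $|V(\eta)e^{-\hat n\eta}|\le W_n$, and the bound $W_j\le V_+(\xi_j)e^{-\hat j\xi_j}$. They give

$$|T_{jn}|\le C\,\frac{V_+(\xi_j)}{U(\xi_j)}=C\left(\frac{\cosh\xi_j+c}{\cosh\xi_j-c}\right)^m .$$

Moreover, $|\hat j|=|(\log U)'(\xi_j)|\le M|\xi_j|/(2-2c)$. Hence, for some $c_1>0$,

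$$|T_{jn}|\le CR\,e^{-c_1u_j^2}. \tag{12}$$

*Step 4: the central entries.* Let $J=\{j:|u_j|\le\log M\}$, and take $j,n\in J$. By (9), $\eta_n=O(M^{-1/2}\log M)$.

We have $U(\xi)\ge U(0)\cosh^m\xi$. Because $c>0$, we also have $|V(\eta)|\le V_+(\eta_n)e^{-c_2M\phi^2}$ for $|\phi|\le\pi$, with some $c_2>0$. Together with (11), these bounds show that the region outside the box

$$|\xi|,\,|\phi|\le M^{-1/2}\log^2M$$

contributes a negligible multiple of $R$ to $T_{jn}$.

Inside the box, Taylor expansion gives the following approximations, each with relative error $\tilde O(1/M)$:

$$U(\xi)\approx2^\nu(2-2c)^me^{M\xi^2/(4-4c)},\qquad V(\eta)\approx(2+2c)^m(-\eta)^\nu e^{M\eta^2/(4+4c)},$$

$$\cosh\tfrac{\xi-\eta}2\approx1,\qquad e^{\delta_j\xi}\approx1 .$$

In the same way, $W_n\approx V_+(0)e^{-(1+c)u_n^2}$ for $n\in J$. Evaluating the two Gaussian integrals gives

$$T_{jn}=\Lambda\left(e^{-2cu_j^2}H_\nu(u_n)+\tilde O(1/M)\right), \tag{13}$$

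where

$$\Lambda=\frac{R\sqrt{1-c^2}}{2^\nu M^{1+\nu/2}},\qquad H_\nu(u)=e^{(1+c)u^2}\frac{d^\nu}{du^\nu}e^{-(1+c)u^2}.$$

The error term in (13) is valid because the integral of the absolute value over the box, multiplied by $W_j/W_n$, is $\tilde O(\Lambda)$.

*Step 5: the sign of $D$.* We have $M^{-1}\log\Lambda\to\operatorname{artanh}c$ locally uniformly, and $\operatorname{artanh}(\cos\epsilon)=\rho^*$. So we can choose a deterministic sequence $c=c_{M,\nu}\to\tanh\rho\in(0,\cos\epsilon)$ such that

$$e^{-\rho M}\Lambda=M^{-1/4}\log M .$$

Define vectors supported on $J$ by

$$\alpha_j=(-1)^j\delta_j\Lambda e^{-2cu_j^2},\qquad \beta_n=H_\nu(u_n).$$

Then $\|\alpha\|_\infty=\tilde O(M^{-1/4})$ and $\|\beta\|_1=\tilde O(M^{1/2})$. By (10), (12), and (13), we can write $B=I+\alpha\beta^T+E$, where the entries of $E$ are

- $\tilde O(M^{-5/4})$ on $J\times J$;
- $M^{O(1)}$ on $J\times J^c$;
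- negligible in the rows outside $J$.

Conjugate by the diagonal matrix that equals $1$ on $J$ and $M^N$ off $J$, with $N$ a large constant. This preserves $\alpha\beta^T$ and divides the block $J\times J^c$ by $M^N$. Afterwards, $\|E\|_{\infty\to\infty}=\tilde O(M^{-3/4})$.

Since $E$ is real and small, $\det(I+E)>0$. Furthermore,

$$\frac{D}{\det(I+E)}=1+\beta^T(I+E)^{-1}\alpha=1+X_{\nu,M}\log M+\tilde O(M^{-1/2}), \tag{14}$$

where

$$X_{\nu,M}=M^{-1/4}\sum_{j\in J}(-1)^j\zeta_j\psi_\nu(u_j),\qquad\psi_\nu(u)=e^{(1-c)u^2}\frac{d^\nu}{du^\nu}e^{-(1+c)u^2}.$$

*Step 6: some $\nu$ gives a negative sign.* Let $M\to\infty$ with fixed parity, and let $\nu$ have that parity. The $X_{\nu,M}$ are jointly Gaussian, and their covariances are Riemann sums. So any finitely many of them converge in law to $X_\nu=\mathcal W(\psi_\nu)$, where $\mathcal W$ is white noise on $\mathbb R$ and now $c=\tanh\rho$.

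For $a>0$, summing over the $\nu$ of the given parity yields

$$\chi_a(u):=\sum_\nu\frac{a^\nu}{\nu!}\psi_\nu(u)=\frac{e^{(1-c)u^2}}2\left(e^{-(1+c)(u+a)^2}\pm e^{-(1+c)(u-a)^2}\right).$$

The series converges in $L^2$, since the right side is an entire $L^2$-valued function of $a$. Thus, on the event that all $X_\nu\ge0$, we have $\mathcal W(\chi_a)\ge0$ almost surely.

The function $\chi_a$ consists of two Gaussian bumps of fixed width centred at $\pm(1+c)a/(2c)$. For $a=L,2L,\dots,kL$, the normalized functions $\chi_a$ become orthogonal as $L\to\infty$. The event that all $X_\nu\ge0$ therefore has probability at most $2^{-k}$ for every $k$, and hence probability zero.

Consequently, for each $\tau>0$, there are a finite set of values of $\nu$ and a number $\tau'>0$ such that

$$\liminf_{M\to\infty}\Pr\left(\min_\nu X_{\nu,M}<-\tau'\right)\ge1-\tau .$$

On that event, (14) gives a list with $D<0$ for large $M$. Step 1 completes the proof. ∎

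### 3.3. Consequences

**Corollary 1.** *Let $1/4<d<1/2$, and let $\delta_M(d)$ be the infimum of $\max_j|\delta_j|$ over ambiguous arrays. Then*

$$\lim_{M\to\infty}\delta_M(d)^{1/M}=\cot\pi d .$$

*For even $M$, with probability tending to one in the setting of Theorem 3, there are a grid and a scene of at most $M/2$ sources on it that is the unique solution of neither (1) nor (2), for any $p>0$. In particular, no bound larger than $1/4$ on the adjacent spacings guarantees the conclusion of Lemma 1 for all $M$.*

*Proof.* The limit follows from Theorems 2 and 3.

For even $M$, the real sum found in Step 1 has the form

$$\sum_{l\le M/2}\left(b_le^{it_ls}+\bar b_le^{-it_ls}\right).$$

The amplitudes $b_l$ at the frequencies $t_l$ therefore produce the same snapshot as the amplitudes $-\bar b_l$ at $-t_l$. These two scenes are different and have the same moduli. On any grid containing both, they have equal objective values in (1) and in (2). ∎

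For example, consider a half-wavelength array with field of view $|\theta|\le\theta_0$. For $\theta_0<30^\circ$, it tolerates errors of a fixed size, whatever $M$ is. For $30^\circ<\theta_0<90^\circ$, its tolerance is exponentially small. At $\theta_0=60^\circ$, the base of the exponential is about $0.214$.

The results also determine a sharp constant for the Schur polynomials used in [4].

**Corollary 2.** *Let $\lambda_1\ge\dots\ge\lambda_M\ge0$ be integers with $\lambda_k-\lambda_{k+1}+1\le g$ for all $k<M$. The Schur polynomial $s_\lambda(z_1,\dots,z_M)$ does not vanish when the $z_l$ are nonzero and lie in a closed sector of opening $\pi/g$ with vertex $0$. No constant larger than $\pi$ works for all $M$ and $g$.*

*Proof.* By the bialternant formula, $s_\lambda$ vanishes exactly when some nonzero polynomial with exponents $\lambda_k+M-k$ vanishes at all the $z_l$, with multiplicity. Rotate the sector, substitute $z=e^w$, and apply (4) with $b=\pi/(2g)$.

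For sharpness, take $d$ slightly above $1/4$. Theorem 3 gives an $M$-term sum whose exponents have gaps $d+o(1)$ and which has $M$ zeros in $|\operatorname{Im}w|\le2\pi$. Round the exponents to multiples of $1/N$, with $N$ large, and shift them to be nonnegative. By Rouché's theorem, $M$ zeros remain in a slightly wider strip. After the substitution $z=e^{w/N}$, the largest gap times the opening of the sector is arbitrarily close to $4\pi d$. ∎

## 4. Conclusion

The noiseless guarantee of $M/2$ sources for $l_0$-minimization and for the fraction function holds on every linear array with spacings at most a quarter of a wavelength, and this constant is optimal. For a nominal spacing $1/4<d<1/2$, the tolerance to position errors has the exact exponential rate $\cot\pi d$, and Gaussian errors attain it.

Theorem 3 covers exponentially small errors only, and the dependent directions it produces depend on the errors. It makes no claim about larger random errors or about a scene fixed in advance.
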